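\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The sharp H\"older threshold for finite-time exact observers of strongly observable linear systems with unmatched bounded inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Strongly observable linear time-invariant systems with bounded unknown inputs admit observers which are exact after a finite time. If the observer matching condition fails, the established finite-dimensional designs rely on discontinuous injection terms. This article determines how regular the dynamics of such an observer can be on the H\"older scale. For every $\alpha<1$, an observer of order $O(n/(1-\alpha))$ with a locally $\alpha$-H\"older right-hand side and a continuous output map is constructed, where $n$ is the plant order and the input bounds are known. All of its solutions become exact in finite time, and small measurement noise causes small errors. For $\alpha=1$ this is impossible: without the matching condition, no finite-dimensional observer with locally Lipschitz dynamics is exact in finite time, whatever its output map. The positive result is an existence theorem rather than a practical design. It is also shown that, without the matching condition, exactness with continuous dynamics rules out piecewise Lipschitz output maps.
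\end{abstract}

\section{Introduction}

The reconstruction of the state of a system which is driven by unknown inputs is a basic task in fault detection and robust control. For linear systems, linear observers solve it only if a rank condition, the observer matching condition, holds \cite{Hautus,Darouach}. High-gain observers \cite{Khalil} dispense with this condition but leave a residual error.

Higher-order sliding mode observers remove the residual error for all strongly observable systems with bounded unknown inputs. They are based on the robust exact differentiator \cite{Levant98,Levant03}, which may be cascaded with a linear observer \cite{Fridman}. Niederwieser, Tranninger, Seeber and Reichhartinger \cite{NTSR} introduced an observer normal form which yields such an observer of the order of the plant. They note that a block of this form which is free of unknown inputs may receive a continuous injection, whereas the other blocks of their observer need a discontinuity which dominates the input. This raises the question of how much irregularity is really required for exactness.

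Within the known families the answer is a discontinuity. Homogeneous observers and differentiators with H\"older continuous injections \cite{Perruquetti,Bernard,Moreno} converge in finite time in the unperturbed case, but reject all bounded inputs only at the discontinuous end of the family. Linear differentiators cannot be both robust and exact \cite{SH23}. The optimal exact differentiators of \cite{SH23,SH26} are formulated as operators on the past of the signal, and the Lipschitz property obtained in \cite{Aldana} concerns the estimate as a function of time. None of these results decides which regularity is possible for a general finite-dimensional observer.

The contribution of this article is the answer on the H\"older scale. Without the matching condition, finite-time exactness is possible with $\alpha$-H\"older dynamics if and only if $\alpha<1$. The boundary is therefore located at Lipschitz continuity, far from the discontinuity of a sliding mode.

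The core of the existence proof is a family of smooth signals whose sums follow arbitrary Lipschitz functions, while their infinite jets form a set of finite box dimension. The jets are projected to a Euclidean space by a theorem of Hunt and Kaloshin \cite{HK}, as is done for attractors of evolution equations \cite{EFNT}. The folding which keeps the dimension finite is inspired by the corrugations of convex integration \cite{Gromov}. The resulting differential equation has branching solutions everywhere, like Hartman's example \cite{Hartman}, and additional states exclude all branches except the correct ones. These states use Branicky's two-register iteration \cite{Branicky} and a lacunary series in the spirit of \cite{Assouad}. The impossibility proof adapts Krener's maximal rank argument \cite{Krener} to Lipschitz systems.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:main} presents the main theorems, reduces the observer design to a differentiator, and proves the obstruction. The differentiator is constructed in Section~\ref{sec:diff}. Section~\ref{sec:example} gives examples and Section~\ref{sec:conclusion} concludes. The family of smooth signals is constructed in the Appendix.

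\subsection{Preliminaries}

The notation $\lfloor a\rceil^\gamma=|a|^\gamma\sign a$, $a_+=\max\{a,0\}$ and $\sat(a)=a/\max\{1,|a|\}$ is used. The norm $\|g\|_\alpha$ is the sum of $\sup|g|$ and the $\alpha$-H\"older constant of $g$. Solutions are understood in the sense of Carath\'eodory. They need not be unique, and statements about an observer refer to all of its solutions. In estimates, $C$ is a constant which may change from line to line. Two published results are needed.

\begin{enumerate}[label=(P\arabic*)]
\item \cite[Theorem 3.6]{HK} Let $X$ be a compact subset of a real Hilbert space with upper box dimension at most $d_0$. Let its thickness exponent be zero, i.e., let $X$ lie within distance $r$ of a linear subspace of dimension $r^{-o(1)}$ as $r\to0$. If $d\in\mathbb N$ and $0<\beta<1-2d_0/d$, there is a bounded linear map $\Pi$ into $\R^d$ with $\|c-c'\|\le C|\Pi c-\Pi c'|^\beta$ on $X$.
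\item \cite[Chapters VI and VII]{HW} A compact set of zero $k$-dimensional Hausdorff measure has topological dimension less than $k$. A continuous map from a compact set of topological dimension less than $k$ into $\R^k$ has no stable value, i.e., no value attained by all uniformly close continuous maps.
\end{enumerate}

\section{Problem statement}\label{sec:problem}

Consider the system
\begin{equation}\label{eq:plant}
\dot x=Ax+D\Delta,\qquad y=Cx,
\end{equation}
with $x\in\R^n$, $y\in\R^p$, $\rank D=m$ and $\rank C=p$. The unknown input $\Delta\in\R^m$ is admissible if it is measurable and $|\Delta_i|\le L_i$, with known bounds $L_i>0$. The system is strongly observable if
\[
\rank\begin{bmatrix}sI-A&-D\\ C&0\end{bmatrix}=n+m\qquad\text{for all }s\in\mathbb C.
\]
The observer matching condition reads $\rank CD=m$. The state $x$ may be unbounded.

An observer of order $N$ is a system
\begin{equation}\label{eq:obs}
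\dot\zeta=f(t,\zeta,y),\qquad \hat x=H(t,\zeta,y),\qquad \zeta\in\R^N,
\end{equation}
with continuous $f$, whose solutions along \eqref{eq:plant} are forward complete. It is \emph{exact} if, for all initial states and admissible inputs, every solution satisfies $\hat x(t)=x(t)$ for all sufficiently large $t$. The goal is to find all $\alpha\in(0,1]$ for which an exact observer with locally $\alpha$-H\"older $f$ exists.

\section{Regularity threshold and observer design}\label{sec:main}

\subsection{Main results}

\begin{theorem}\label{thm:yes}
Let \eqref{eq:plant} be strongly observable and $0<\alpha<1$. Then there is a time-invariant exact observer of order $N\le C_0n/(1-\alpha)$ with locally $\alpha$-H\"older $f$ and continuous $H$, where $C_0$ is an absolute constant. If it receives $y+\eta$ with bounded measurable noise $\eta$, every solution satisfies
\begin{equation}\label{eq:robust}
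|x(t)-\hat x(t)|\le\varrho(\sup|\eta|)\qquad\text{for } t\ge T_0 .
\end{equation}
Here $\varrho$ is nondecreasing with $\varrho(0)=\varrho(0^+)=0$, and $T_0$ depends only on a bound for the initial states.
\end{theorem}

A map is called \emph{piecewise Lipschitz} if there are closed sets $\emptyset=S_0\subset S_1\subset\dots\subset S_k$, the last being its domain, such that its restriction to each $S_i\setminus S_{i-1}$ is locally Lipschitz. By stratification, this includes all semialgebraic maps and all finite formulas built from polynomials and sign preserving powers \cite{vdD}.

\begin{theorem}\label{thm:no}
Let $\rank CD<m$ and let \eqref{eq:obs} be an exact observer with an arbitrary map $H$. Then
\begin{enumerate}[label=\alph*)]
\item $f$ is not locally Lipschitz in $(\zeta,y)$, locally uniformly in $t$;
\item $H$ is not piecewise Lipschitz.
\end{enumerate}
\end{theorem}

Hence, for a strongly observable system which violates the matching condition, the possible exponents are exactly those with $\alpha<1$.

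Theorem~\ref{thm:yes} rests on a differentiator for signals starting at rest. For $\nu\ge1$, let $\cY$ be the set of $y\in C^\nu[0,1]$ with $y(0)=\dots=y^{(\nu)}(0)=0$ and $1$-Lipschitz $y^{(\nu)}$. This set is compact in $C^\nu[0,1]$.

\begin{theorem}\label{thm:diff}
Let $0<\alpha<1$. There are $N_0=O(\nu/(1-\alpha))$, a bounded continuous map $H_0$, and a map $f_0$, which is the sum of a linear function of $\zeta$ and a map of finite norm $\|\cdot\|_\alpha$, with the following property. For every $y\in\cY$, every solution of
\[
\dot\zeta=f_0(t,\zeta,y(t)),\qquad\zeta(0)=0\in\R^{N_0},
\]
satisfies $H_0(\zeta(t))=(y(t),\dot y(t),\dots,y^{(\nu)}(t))$ on $[0,1]$.
\end{theorem}

The proof is given in Section~\ref{sec:diff}.

\subsection{Observer design in the observer normal form}

\begin{proof}[Proof of Theorem~\ref{thm:yes}]
By \cite[Theorem 3.1]{NTSR}, regular state and output transformations bring \eqref{eq:plant} into the form
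\[
\dot{\bar x}=A_0\bar x+\bar\Pi\bar y+\bar D\Delta,\qquad\bar y=\bar C\bar x .
\]
The matrix $A_0$ is block lower triangular, and its $p$ diagonal blocks are integrator chains of lengths $\mu_j$. The couplings and $\Delta$ enter only the last equation of each block, and $\bar y_j$ is the first state of block $j$. As in the cascade of \cite{Fridman}, a linear observer
\[
\dot{\tilde x}=A_0\tilde x+\bar\Pi\bar y+\Lambda(\bar y-\bar C\tilde x)
\]
is applied first, with a block diagonal $\Lambda$ which makes $A_0-\Lambda\bar C$ Hurwitz. The error $\sigma=\bar x-\tilde x$ stays in a known ball after a time depending only on $|\sigma(0)|$. Block $j$ of $\sigma$ is a linear function of the measured residual $\sigma_{j,1}$ and its first $\mu_j-1$ derivatives, and the derivative of order $\mu_j$ is linear in $(\sigma,\Delta)$. It therefore suffices to differentiate, for each $\mu_j\ge2$, a measured signal whose derivatives of orders $0,\dots,\mu_j$ eventually obey known bounds. Put $\nu=\mu_j-1$.

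Add a clock $\dot\tau=1$, read modulo $5/4$. Choose a smooth periodic $\chi$, supported in $[1/8,7/8]$, with $\chi(\tau)+\chi(\tau-5/8)=1$. Choose a smooth bijection $s$ of $[0,1]$ which is the identity on $[1/8,7/8]$, with $s'>0$ in $(0,1)$ and $s'(0)=s'(1)=0$. One copy of the differentiator is run as
\[
\dot\zeta=\begin{cases}
s'(\tau)\,f_0\big(s(\tau),\zeta,\chi(\tau)\sigma_{j,1}/M_0\big),&0\le\tau\le1,\\
-k(\tau)\big(\lfloor\zeta\rceil^\alpha+\lfloor\zeta\rceil^2\big)\quad\text{componentwise},&1\le\tau\le5/4 .
\end{cases}
\]
Here $k\ge0$ is smooth, supported in $(1,5/4)$, and has integral at least $\int_0^\infty(r^\alpha+r^2)^{-1}dr$. The right-hand side is locally $\alpha$-H\"older, the solutions are forward complete, and each complete second phase resets $\zeta$ to zero.

For a sufficiently large constant $M_0$, the signal $\chi\sigma_{j,1}/M_0$ belongs to $\cY$ in every late period. Theorem~\ref{thm:diff} then provides its derivatives. The output $H_0(\zeta)$ is multiplied by a continuous cutoff which is one on $[1/8,7/8]$ and zero in the second phase. Adding a second copy, shifted by $5/8$, gives the derivatives of $\sigma_{j,1}/M_0$ at all late times. This yields $\sigma$ and $x$. The order bound follows from $\sum\mu_j=n$.

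Noise changes $\tilde x$ and the residuals by $O(\sup|\eta|)$. If measurable inputs converge uniformly to some $y\in\cY$, then by the Arzel\`a--Ascoli theorem the corresponding solutions from $\zeta=0$ have a subsequence converging to a solution for $y$, which is exact. Since $\cY$ is compact and $H_0$ is bounded and continuous, \eqref{eq:robust} follows.
\end{proof}

\subsection{The obstruction at exponent one}

\begin{proof}[Proof of Theorem~\ref{thm:no}]
There is a finite solution segment of \eqref{eq:plant}, \eqref{eq:obs}, ending at some time $T$, all of whose continuations satisfy $\hat x=x$ for $t\ge T$. Otherwise, one could alternately prolong a segment by one time unit and continue it to an error, which would contradict exactness. Only continuations of this segment are considered below. Fix an admissible constant input $\Delta_0\ne0$ with $CD\Delta_0=0$. Put $G=(0,D\Delta_0)$ and $\pi(\zeta,x)=(\zeta,Cx)$, so that $G\ne0$ and $\pi G=0$.

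a) Suppose that $f$ is locally Lipschitz. Consider admissible inputs depending affinely on a parameter $a$ in a cube, and let $E(a)=(\zeta(t),x(t))$ be the endpoint at some fixed $t>T$. All such maps $E$ are Lipschitz. Let $k\ge1$ be the largest rank of the derivative of any of them at an interior point of differentiability. Restriction to a coordinate slice gives a map $E$ on a $k$-dimensional cube $I$ with rank $k$ at some interior point.

Continue for time $\tau$ with the input $\lambda\Delta_0$, $|\lambda|\le1$. By Gronwall's inequality, the new endpoint is
\[
E_\tau(a,\lambda)=E(a)+\tau\lambda G+r_\tau(a,\lambda),
\]
where $r_\tau$ has Lipschitz constant $O(\tau)$ in $a$ and $O(\tau^2)$ in $\lambda$. The derivative of $E_\tau$ has rank at most $k$ almost everywhere. Divide its last column by $\tau$ and let $\tau\to0$ along a sequence. Fubini's theorem gives $\rank[E'(a),G]\le k$ for almost every $a$. Hence $\rank\pi E'(a)\le k-1$ almost everywhere. By the area formula and (P2), $\pi E(I)$ has topological dimension less than $k$.

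Since $x=H(t,\zeta,Cx)$ on the compact set $E(I)$, the map $\pi$ is a homeomorphism of $E(I)$ onto its image. Thus $E(I)$ also has dimension less than $k$. But for a suitable linear map $P$ into $\R^k$, the map $PE$ has an invertible derivative at an interior point. By Brouwer's theorem its value there is stable, and so it is a stable value of $P$ on $E(I)$. This contradicts (P2).

b) Suppose that $H$ is piecewise Lipschitz. Let $i$ be the largest index for which $S_i\setminus S_{i-1}$ contains a reachable point $(t,\zeta,y)$ with $t>T$. Continue from this point with $\Delta=0$ and with $\Delta=\Delta_0$. Both continuations stay in $S_i\setminus S_{i-1}$ for a short time, because $i$ is maximal and $S_{i-1}$ is closed. After time $\tau$, their values of $(\zeta,y)$ differ by $o(\tau)$, since $f$ is continuous and $CD\Delta_0=0$. So the estimates differ by $o(\tau)$, whereas the states differ by $\tau D\Delta_0+o(\tau)$. This is a contradiction.
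\end{proof}

\section{Construction of the differentiator}\label{sec:diff}

The starting point is a H\"older differential equation whose branching solutions encode Lipschitz signals. Part a) of the following lemma says that no solution in a certain set $Q$ encodes a fast signal. Part b) says that approximate solutions can be steered in a continuous way.

\begin{lemma}\label{lem:model}
Let $1/2<\beta<1$. There are $d=O(1/(1-\beta))$, a compact set $Q\subset[0,2]\times\R^d$ containing $(0,0)$, a map $V:\R^d\to\R^d$ with $\|V\|_\beta<\infty$, and a bounded uniformly continuous $h:\R^d\to\R$ with $h(0)=0$, such that the following holds.
\begin{enumerate}[label=\alph*)]
\item If $\dot z=V(z)$ and $(t,z(t))\in Q$ on a subinterval of $[0,1]$, then $h(z(t))$ is $4$-Lipschitz there.
\item For each $\gamma>0$ there are a compact $X\subset\R^{63}$ and continuous maps $(t_X,Z):X\to[0,2]\times\R^d$ and $R:Q\to X$ with
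\[
t_X(R(t,z))=t,\qquad|Z(R(t,z))-z|\le\gamma .
\]
There is also a continuous map $\Phi(\xi,u,\tau)\in X$, defined for $\xi\in X$, $|u|\le2$ and $0\le\tau\le2-t_X(\xi)$, which equals $\xi$ for $\tau=0$ and increases $t_X$ by $\tau$. Along every finite concatenation of arcs $\Phi(\xi,u,\cdot)$, parametrized by $t=t_X$, the curve $z^\circ=Z(\xi)$ satisfies, for $t'\le t$,
\begin{gather}
\dist((t,z^\circ(t)),Q)\le\gamma,\qquad
\Big|z^\circ(t)-z^\circ(t')-\int_{t'}^tV(z^\circ)\Big|\le\gamma,\label{eq:approx}\\
\Big|h(z^\circ(t))-h(z^\circ(t'))-\int_{t'}^tu\Big|\le\frac{t-t'}2+\gamma .\label{eq:steer}
\end{gather}
\end{enumerate}
\end{lemma}

The proof is provided in the Appendix. Theorem~\ref{thm:diff} is now proved in four steps. Throughout,
\[
M=\Big\lceil\frac1{1-\alpha}\Big\rceil+2,\qquad\beta=1-\frac1{2M+2},
\]
so that $M(1-\alpha)>1$ and $(M+1)(1-\beta)<1$.

\subsection*{Step 1: A measurable test for exactness}

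\begin{lemma}\label{lem:F}
There is a bounded continuous $F:\R^3\to\R^4$ with $F(0)=0$ such that, for Lipschitz functions $p_0,p_1$ on a compact interval:
\begin{enumerate}[label=\alph*)]
\item if $\dot p_0=p_1$ and $|\dot p_1|\le1$, then $F(t,p_0(t),p_1(t))$ is $1$-Lipschitz;
\item if $F(t,p_0(t),p_1(t))$ is Lipschitz, then $\dot p_0=p_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a smooth $\chi$ supported in $[-1,1]$ with $\sum_k\chi(t-k)^2=1$. With the unit vectors $e_0,e_1$ of $\mathbb C^2$, put
\[
F_\tau=\sum_{k\in\Z}\chi(t/\tau-k)\exp\!\Big(\mathrm i\,\frac{p_0-(t-k\tau)p_1}{\tau^2}\Big)e_{k\bmod2},\qquad
F=\sum_{j\ge1}\tau_j^{3/2}F_{\tau_j},\quad\tau_j=2^{-2^j}.
\]
Then $|F_\tau|=1$. In case a), the time derivative of $F_\tau$ is $O(1/\tau)$, so that of $F$ is bounded by an absolute constant.

Along any Lipschitz pair, the derivative of $F_\tau$ is $O(1/\tau^2)$. Suppose that $\dot p_0-p_1=c\neq0$ at an interior point of differentiability. Over a step of length $\pi\tau_j^2/|c|$, the phases in $F_{\tau_j}$ change by $\pm\pi+o(1)$ and the cutoffs by $o(1)$. Thus term $j$ changes by $(2+o(1))\tau_j^{3/2}$. The earlier terms change by $O(\tau_j^{7/4})$ in total, and the later ones by $O(\tau_j^3)$. So $F$ is not Lipschitz along the pair, which proves b). Finally, subtract $F(0)$ and rescale.
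\end{proof}

For $y\in\cY$, let $v(t)\in\R^{5\nu+1}$ consist of $y,\dots,y^{(\nu)}$ and of $F(t,y^{(i)},y^{(i+1)})$ for $0\le i<\nu$. Every component is $1$-Lipschitz and vanishes at $t=0$. One copy of Lemma~\ref{lem:model} is used for each component. From now on, $z,Q,V,h$ denote the combined objects with a common time, and the components of $h$ are written as $h_0,\dots,h_\nu$ and $h^F_0,\dots,h^F_{\nu-1}$. Put $B=1+\sup|V|$. The true error and the measured defect are
\begin{align*}
\cE&=\dist((t,z),Q)+|h(z)-v(t)|,\\
\cD&=\dist((t,z),Q)+|h_0(z)-y|+\sum_{i<\nu}\big|h^F_i(z)-F(t,h_i(z),h_{i+1}(z))\big| .
\end{align*}
The defect depends only on $(t,z,y)$, and it tends to zero uniformly as $\cE\to0$. The converse holds along approximate solutions.

\begin{lemma}\label{lem:test}
For each $c>0$ there is $\vartheta>0$ such that, if $y\in\cY$, $z(0)=0$, and $|\dot z-V(z)|\le\vartheta$ and $\cD\le\vartheta$ on $[0,s]$, then $\cE\le c$ on $[0,s]$.
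\end{lemma}

\begin{proof}
Otherwise, the Arzel\`a--Ascoli theorem gives $y\in\cY$ and a solution of $\dot z=V(z)$, $z(0)=0$, with $\cD=0$ on some $[0,s]$ and $\cE(s)\ge c$. Here $s>0$, because $\cE(0)=0$. By Lemma~\ref{lem:model}a), $h(z(t))$ is Lipschitz. By Lemma~\ref{lem:F}b), $h_{i+1}(z(t))$ is the derivative of $h_i(z(t))$. Since $h_0(z)=y$, it follows that $\cE=0$, a contradiction.
\end{proof}

\subsection*{Step 2: Generation of a reference curve}

\begin{lemma}\label{lem:gen}
For each $\gamma>0$ there are $c>0$ and bounded Lipschitz maps $g(t,z,\omega,y)$ and $\tilde z(\omega)$, where $\dim\omega=O(\nu d)$ does not depend on $\gamma$, with the following property. Let $y\in\cY$, let $z$ be $B$-Lipschitz on $[s,s']\subset[0,1]$, and let $\dot\omega=g(t,z,\omega,y)$, with $\cE(s)\le c$ and $|\omega(s)|\le c$. Then there is a continuous curve $z^\circ$ which satisfies \eqref{eq:approx}, has true error at most $\gamma$, and obeys
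\[
|z^\circ(s)-z(s)|\le\gamma,\qquad|\tilde z(\omega(t))-z^\circ(t)|\le\gamma\quad\text{for }s+\gamma\le t\le s' .
\]
\end{lemma}

\begin{proof}
Choose a small $\theta>0$ and apply Lemma~\ref{lem:model}b) with an accuracy $\gamma_0\le\theta/2$. In each copy, define $\Psi(\xi,v)=\Phi(\xi,u,\theta)$, where $u$ is $(v-h(Z(\xi)))/\theta$ clipped to $[-2,2]$. Let $\xi_0$ be the image under $R$ of a point of $Q$ nearest to $(s,z(s))$, and let $\xi_{i+1}=\Psi(\xi_i,v(s+i\theta))$. The concatenated arcs, started at time $s$, define $z^\circ$.

By \eqref{eq:steer}, the tracking error $e_i$ of each component at the sampling times obeys
\[
|e_{i+1}|\le(|e_i|-2\theta)_++2\theta=\max\{|e_i|,2\theta\},
\]
and it changes by at most $4\theta$ in between. Moreover, $z^\circ$ moves by $O(\theta)$ in each step. So $z^\circ$ has the required properties if $\theta$ and $c$ are small.

It remains to implement the recursion. Append $Z(\xi)$ to the coordinates of $\xi$, and extend $R$ and $\Psi$ to bounded uniformly continuous maps. The state $\omega$ consists of a timer $\dot\tau=1$, two buffers $\xi,\xi'$, and a linear filter of order $\nu+1$ for $y$ with unit static gain and all poles at $-\Omega$. Its output and the first $\nu$ derivatives give, via $F$, an estimate $\hat v$. For each $\theta_0>0$, this estimate converges to $v$ as $\Omega\to\infty$, uniformly in $y\in\cY$ and $t\ge s+\theta_0$. The buffers obey
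\[
\dot\xi=\Omega\chi_0(\tau)(R(t,z)-\xi)+\Omega\chi_2(\tau)(\xi'-\xi),\qquad
\dot\xi'=\Omega\chi_1(\tau)(\Psi(\xi,\hat v)-\xi').
\]
The smooth functions $\chi_0,\chi_1,\chi_2\ge0$ are supported in $[\theta_0,2\theta_0]$, in $[3\theta_0,4\theta_0]+\theta\mathbb N_0$ and in $[5\theta_0,6\theta_0]+\theta\mathbb N_0$, respectively, with integral one over each of these intervals.

In each phase one buffer is constant, while the other moves to an almost constant target with contraction factor $e^{-\Omega}$. The number of phases is $O(1/\theta)$. Choose $\theta_0$ small, then $\Omega$ large, then $c$ small. By uniform continuity and induction over the phases, $\xi$ is arbitrarily close to $\xi_0$ after the initial phase, and thereafter to the segment $[\xi_i,\xi_{i+1}]$ during step $i$. Let $\tilde z$ be the appended coordinates of $\xi$. The argument tolerates small uniform changes of $R,\Psi,F$, so these maps may be taken Lipschitz. All solutions under consideration stay in a bounded set, outside which $g$ and $\tilde z$ are cut off.
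\end{proof}

\subsection*{Step 3: Amplification of the correction}

The generator can be made small in $\|\cdot\|_\alpha$ by scaling its state: the norm of $\varepsilon g(t,z,\omega/\varepsilon,y)$ is $O(\varepsilon^{1-\alpha})$. Its tiny state must then be amplified before it can act on $z$. This is done by a state $w=(w_0,\bar w)$, with scalar $w_0$, and
\begin{equation}\label{eq:z}
\dot z=V(z)+\bar w .
\end{equation}
For small $T$ and $0<a_0\le T^M$, put
\[
a(t)=a_0+\big(T\sin(2\pi t/T)\big)_+^M,\qquad K=\int_0^T(a-a_0)\,dt=\mathrm{const}\cdot T^{M+1}.
\]
The half periods with $a=a_0$ are called pauses, and the others pulses. Let $\Theta$ be Lipschitz, with $\Theta(p)=p$ for $1/2\le|p|\le3$, and $\Theta(p)=0$ for $|p|\le1/4$ and for $|p|\ge4$. Let $\chi\ge0$ be smooth, $T$-periodic and supported in the pauses, with integral $10$ per period. Define
\[
P=\dot a\,\Theta(w/a),\qquad
U=a_0\chi(t)\Big[\Big(1,\sat\frac{\tilde z(\omega)-z}K\Big)-3\sat\frac w{3a_0}\Big].
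\]
One has $|\dot a|\le Ca^{1-1/M}$ and $|\ddot a|\le Ca^{1-2/M}$. Hence the $\alpha$-H\"older constant of $P$ in $w$ is at most $Ca^{1-1/M-\alpha}$, and $|\partial_tP|\le Ca^{1-2/M}$. Consequently,
\begin{equation}\label{eq:Psmall}
\|P\|_\alpha\to0\quad\text{as }T\to0,\text{ uniformly in }a_0 .
\end{equation}

\begin{lemma}\label{lem:amp}
Let $T$ be sufficiently small and $\gamma,a_0\le TK$. In the situation of Lemma~\ref{lem:gen}, let \eqref{eq:z} hold with $\dot w=P+U+r(t)$ and $|w(s)|\le a_0$. Assume that $|r|\le a_0/100$, and that $r=0$ whenever $|w|\ge a_0/4$. Then $|w|\le2a$ and $|z-z^\circ|\le6K$ on $[s,s']$.
\end{lemma}

\begin{proof}
Put $p=w/a=(p_0,\bar p)$. In a pulse, $p$ is constant as long as $1/2\le|p|\le3$. In a pause, it is attracted to a point of norm at most $\sqrt2$. Hence $|p|\le2$ throughout.

Put $e=z^\circ-z$. As long as $|e|\le6K$, \eqref{eq:approx} gives, on intervals of length at most $2T$,
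\[
e(t)-e(t')=-\int_{t'}^t(a-a_0)\bar p+O(TK^\beta+\gamma+a_0T).
\]
The remainder is $o(K)$ as $T\to0$, because $(M+1)(1-\beta)<1$. At most two pulses are met before the first complete pause after $s+\gamma$, so $|e|\le5K$ up to the start of that pause.

During any such pause, $e$ and $\tilde z-z$ agree and are constant up to $o(K)$. At its end, $p$ is therefore within $1/10$ of $(1,\sat(e/K))$, and $p$ stays constant during the next pulse. During this period, $|e|$ exceeds its initial value by less than $K/2$. At its end, $|e|$ has been replaced by at most $(|e|-K)_++K/2$. The claim follows by induction.
\end{proof}

\subsection*{Step 4: Exclusion of all inexact solutions}

\begin{proof}[Proof of Theorem~\ref{thm:diff}]
A sequence of increasingly accurate generators and amplifiers shares the states $\omega$ and $w$. A nondecreasing scalar state $q$ selects one of them. The system has the state $\zeta=(z,w,\omega,q)$ and consists of \eqref{eq:z} and
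\begin{equation}\label{eq:full}
\begin{aligned}
\dot w&=\sum_j\big[P_j(t,w)+\varphi_j(q)\,U_j(t,z,w,\omega/\varepsilon_j)\big],\\
\dot\omega&=\sum_j\varphi_j(q)\,\varepsilon_j\,g_j(t,z,\omega/\varepsilon_j,y),\qquad\dot q=\sum_jW_j,\\
W_j&=\frac{q_j}{\tau_j}\sat\Big(\Big(\frac{4\cD_j}{\vartheta_j}-1\Big)_++\Big(\frac{2q}{q_j}-1\Big)_+\Big)\,\sat\Big(\Big(3-\frac q{q_j}\Big)_+\Big).
\end{aligned}
\end{equation}
The piecewise linear function $\varphi_j$ is one on $[2q_j,4q_j]$ and zero outside $[q_j,5q_j]$. Starting from $\rho_1=1/8$, the data of index $j$ are chosen in the following order.

\begin{enumerate}[label=(\roman*)]
\item Choose $T$ and $\gamma$ as in Lemma~\ref{lem:amp}, such that $8T^M\le\rho_j$, that $\|P_j\|_\alpha\le\rho_j$ for all $a_0$, and that $|z-z^\circ|\le6K$ implies $\cE\le\rho_j$. This is possible by \eqref{eq:Psmall}. Lemma~\ref{lem:gen} gives $g_j$ and $c_j\le\rho_j$.
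\item Take $\vartheta_j$ from Lemma~\ref{lem:test} for $c_j$. Take a Lipschitz function $\cD_j$ with $|\cD_j-\cD|\le\vartheta_j/8$ for $t\in[0,1]$, $|z|\le B$, $|y|\le1$.
\item Choose $\tau_j$ with $\tau_j\sup|g_j|\le c_j/2$ and $5\tau_j\max\chi\le1/10$. Require also that $\cD_j$ varies by less than $\vartheta_j/4$ within time $3\tau_j$ whenever $|\dot z|\le B$ and $|\dot y|\le1$.
\item Choose $q_j$, then $\varepsilon_j$, then $a_{0,j}\le\min\{\vartheta_j,TK\}$, so small that the remaining three terms of index $j$ in \eqref{eq:full} have norm at most $\rho_j$. Their norms are $O(q_j^{1-\alpha})$, $O(\varepsilon_j^{1-\alpha})$ and $O(a_{0,j}^{1-\alpha})$, respectively. For $j>1$, require $q_j\le q_{j-1}/10$.
\item Choose $\rho_{j+1}\le\min\{\rho_j/2,\ a_{0,j}/400,\ \varepsilon_jc_j/4\}$ such that $\cE\le\rho_{j+1}$ implies $\cD\le\vartheta_j/8$.
\end{enumerate}
The series converge in $\|\cdot\|_\alpha$, so $f_0$ has the stated regularity. The order is $O(\nu d)$. Note that $P_j$ vanishes unless $a_{0,j}/4<|w|<\rho_j$.

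Consider $y\in\cY$ and any solution starting at zero. Then $|w|\le1$ and $|\dot z|\le B$. Fix $j$. Let $[0,s]$ and $[0,s']$ be the maximal subintervals of $[0,1]$ on which $q\le2q_j$ and $q\le4q_j$, respectively. On $[0,s']$, all $\varphi_i$ with $i<j$ vanish.

On $[0,s]$, the state $q$ spends at most time $\tau_j$ above $q_j$. By (iii) and (v), $|\omega|\le\varepsilon_jc_j$ and $|w|<a_{0,j}/4$ there; the terms $P_i$ with $i\le j$ vanish in this region. Initially $\cD_j\le\vartheta_j/8$. If $\cD_j$ reached $3\vartheta_j/4$ on $[0,s]$, it would have exceeded $\vartheta_j/2$ during the preceding time $3\tau_j$, and $q$ would have passed $2q_j$. Thus $\cD\le\vartheta_j$, and Lemma~\ref{lem:test} gives $\cE\le c_j$ on $[0,s]$.

If $s<1$, then $\varphi_j=1$ on $[s,s']$ and all other $\varphi_i$ vanish. The terms $P_i$ with $i<j$ vanish for $|w|\le\rho_j$. Those with $i>j$ form a perturbation $r$ as in Lemma~\ref{lem:amp}. That lemma shows that $|w|\le2a<\rho_j$ persists and that $\cE\le\rho_j$ on $[s,s']$.

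Hence $\cE\le\rho_j$ on $[0,s']$. For $i<j$ this gives $\cD_i\le\vartheta_i/4$ and $q\le q_i/2$, so $W_i=0$. The terms $W_i$ with $i\ge j$ vanish for $q\ge3q_j$. Therefore $q\le3q_j$ on $[0,s']$, which forces $s'=1$. Since $j$ was arbitrary, $\cE=0$ on $[0,1]$. The theorem holds with $H_0=(h_0,\dots,h_\nu)$.
\end{proof}

\begin{remark}
For $y\in\cY$, the states $q,w,\omega$ remain zero and $\dot z=V(z)$. The measurement acts only by selecting among the solutions of this equation. A sliding mode similarly selects one velocity from a Filippov set, but here the velocity is unique at every point.
\end{remark}

\section{Examples}\label{sec:example}

The integrator chain $y^{(n)}=\Delta$ with $n\ge2$ is strongly observable and has $CD=0$. Thus robust exact differentiators of every order exist with $\alpha$-H\"older dynamics for each $\alpha<1$, and none exists with locally Lipschitz dynamics.

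The aircraft model of \cite[Section 5]{NTSR} has seven states, an unstable mode and a bounded rudder fault. It is strongly observable, and the fault enters an unmeasured state, so that $CD=0$. The same threshold applies to it. Its known control inputs are added to the linear observer for $\tilde x$ and do not affect $\sigma$.

\section{Conclusion}\label{sec:conclusion}

For strongly observable linear systems with bounded unknown inputs and without the observer matching condition, finite-time exact observers with locally $\alpha$-H\"older dynamics exist precisely for $\alpha<1$. The construction does not compete with sliding mode observers in practice. Its order is large, its output map is necessarily irregular, and no rate is obtained for the noise gain $\varrho$. It remains open whether the order must grow as $\alpha\to1$, and which moduli of continuity between the H\"older and Lipschitz classes permit exactness.

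\appendix
\section{Proof of Lemma \ref{lem:model}}

A Lipschitz signal is represented as a sum of heights of units, which are arranged in levels with decreasing time scales. At each level one unit absorbs increments, while the resting units pass earlier increments to the next coarser level. Each unit is tied to the fine position of a coarser one in such a way that at most $30$ real parameters are free, however many levels are present. The notation of this appendix is independent of Steps 1--4.

\subsection{Units and registers}

Put $\theta_0=1$ and $r_j=2+2^{-j}$ for $j\ge0$. For $j\ge1$ put
\[
\kappa_j=2^{-j-10},\qquad\ell_j=\kappa_j\theta_{j-1},\qquad\varepsilon_j=\kappa_j\ell_j,\qquad\theta_j=\kappa_j\varepsilon_j .
\]
The \emph{ticks} of level $j\ge1$ are the times $\theta_j(i+\frac12)$, $i\in\Z$. The $i$th \emph{window} of that level starts at the $i$th tick and ends at the next. Ticks of coarser levels lie in $\theta_j\Z$. Hence ticks of different levels are distinct, and those of levels at most $j$ are at least $\theta_j/2$ apart.

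The \emph{unit} $G=(j,k)$ is alive on $\theta_j/2+[k\ell_j,(k+4)\ell_j]$. Only units whose lifetime meets $[0,3]$ are used. The unit is \emph{active} in those windows of the middle half of its lifetime whose index has the parity of $k$, and \emph{resting} otherwise. In each window exactly one unit of that level is active. Level $0$ consists of one unit, which is always alive and active.

A tick is \emph{critical} for a unit if it lies in its lifetime and their levels differ by at most one. The units are assigned to $30$ \emph{registers}, in order of increasing level. A unit avoids the registers of all previously assigned units which have a critical tick in its lifetime. This is possible. For a unit of level $j$, the ticks of levels at least $j$ exclude at most $8$ units of level $j$ and $5$ of level $j-1$. Its lifetime contains at most one coarser tick, which excludes at most $15$ further units.

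If two units of one register are alive together, their levels therefore differ, and the lifetime of the finer one lies inside that of the coarser one. The next coarser and next finer living units in a register are called \emph{predecessor} and \emph{successor}. By construction,
\begin{equation}\label{eq:crit}
\text{a unit has no successor at any of its critical ticks.}
\end{equation}

\subsection{Heights}

Let $\psi(b)=\sin(\pi(5b+b^3)/12)$ on $[-2,2]$. Then $\psi(\pm1)=\pm1$, $\psi(\pm2)=\mp1$ and $|\psi'|\le5$. The height of $G$ at position $b\in[-2,2]$ is
\[
e_G(t,b)=\varepsilon_G(t)\,b-\sigma_G(t)\,\psi(b).
\]
At level $0$, put $\varepsilon_G=\varepsilon_0=100$ and $\sigma_G=3t$. At level $j\ge1$, choose smooth nonnegative functions as follows.
\begin{itemize}
\item $\varepsilon_G$ rises from $0$ to $\varepsilon_j$ in the first quarter of the lifetime, is constant in the middle half, and returns to $0$ in the last quarter, with $|\dot\varepsilon_G|\le2\kappa_j$.
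\item In an active window, $\sigma_G$ starts at $0$ and $0\le\dot\sigma_G\le r_j$. The rate is $r_j$ except within $\kappa_{j+1}\theta_{j+1}$ of the ends, and it is zero near the ends. In the next window, $\sigma_G$ returns to $0$ at a rate of at most $r_j(1+10\kappa_j)$. Otherwise $\sigma_G=0$.
\item While $G$ rests, both functions are constant within $\kappa_j\theta_j$ of each point of $\frac12\theta_j\Z$.
\end{itemize}

A bound of the form $\exp(C(1+j+k)^C)$ for derivatives of order $k$ at level $j$ is called \emph{moderate}. All cutoffs below are built from fixed Gevrey functions, such as the standard bump function. The functions above are obtained by mollifying piecewise linear ones at scale $\kappa_{j+1}\theta_{j+1}/10$. Since $\theta_j=2^{-O(j^2)}$, their derivatives are moderate.

The \emph{drivers} of an active unit $G$ of level $j$ are the resting units $F$ of level $j+1$. Exactly one of them has a changing $\sigma_F$, and at most two have a changing $\varepsilon_F$. As $r_{j+1}+38\kappa_{j+1}\le r_j$, and the drivers' heights are constant near the ends of the window of $G$,
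\begin{equation}\label{eq:budget}
\sum_F\max_b|\partial_te_F(t,b)|\le\dot\sigma_G(t),\qquad\partial_be_G\ge\varepsilon_j/2 .
\end{equation}

Let $\tau\le t$ lie in an active window, let $a\in[-2,2]$, and let $|\Delta|\le\sigma_G(t)-\sigma_G(\tau)$. Comparison with the heights at $b=\pm2$ and $b=\pm1$ shows that $e_G(t,b)=e_G(\tau,a)+\Delta$ has a unique solution $b\in[-2,2]$, and that
\begin{equation}\label{eq:oneway}
a\ge1\ \Rightarrow\ b\ge1,\qquad a\le-1\ \Rightarrow\ b\le-1 .
\end{equation}

\subsection{The system of depth $J$}

Let $S$ be a Gevrey function with $S(b)=\sign b$ for $|b|\ge1$ and $S'>0$ on $(-1,1)$. Put $\delta_j=2^{-2^{j+j_0}}$, where the large integer $j_0$ is fixed below. Only units of levels at most $J$ are present now.

Each living unit has a \emph{stored value} $a_G$ and a \emph{position} $b_G$ in $[-2,2]$. If $G$ rests or has level $J$, then $b_G=a_G$. If $G$ is active at level $j<J$, then $b_G$ is defined by
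\begin{equation}\label{eq:balance}
e_G(t,b_G)+\sum_Fe_F(t,a_F)=e_G(\tau,a_G)+\sum_Fe_F(\tau,a_F),
\end{equation}
where $F$ runs over its drivers and $\tau$ is the latest tick of level $j$ or $j+1$. By \eqref{eq:budget}, the position is well defined and obeys \eqref{eq:oneway}.

A unit $G$ of level $j$ with predecessor $P$ also carries a \emph{cell} $[2n_G\delta_j,2(n_G+1)\delta_j]\subset[-2,2]$, $n_G\in\Z$, which is fixed during its life. The two units are linked by
\begin{equation}\label{eq:link}
a_P=\delta_j\big(2n_G+1+(-1)^{n_G}S(b_G)\big).
\end{equation}
The stored values of units without a successor are free parameters, and there are at most $30$ of them. They determine all other variables, from fine to coarse levels. A \emph{chart} consists of a closed interval between consecutive ticks of levels at most $J$, a choice of cells, and the box of parameters. A \emph{state} is a point of a chart.

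In a \emph{frozen motion}, the parameters are constant between ticks. In a \emph{driven motion} with piecewise constant input $|u|\le2$, the same holds except for the active unit of level $J$, which obeys
\begin{equation}\label{eq:driven}
\frac d{dt}e_G(t,b_G)=u\,\dot\sigma_G/r_J .
\end{equation}
Again \eqref{eq:oneway} applies. In both cases the following happens at a tick of level $i$.
\begin{itemize}
\item The units of levels $i-1$ and $i$ perform $a_G\leftarrow b_G$. By \eqref{eq:crit}, these stored values are free.
\item A unit whose life ends is removed. Its predecessor keeps its stored value.
\item A new unit receives $a_G=b_G\in[-1,1]$ and a cell such that \eqref{eq:link} holds. The value $b_G$ is unique, and so is the cell unless $b_G=\pm1$. Without a predecessor, $a_G=0$.
\end{itemize}
All positions are continuous along motions.

The \emph{address} of $G$ is its cell, followed by the address of its predecessor if this cell lies in $[-1,1]$. It is empty if there is no predecessor. Encode the finitely many possible addresses of $G$ by distinct numbers $\lambda_G\in[1,2]$. Take cutoffs with moderate derivatives: $\chi_G$ is positive exactly in the interior of the lifetime of $G$, and $\chi_j$ vanishes exactly at the ticks of levels $j$ and $j+1$, to infinite order. At level $0$, let $\chi_G=1$.

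For $j<J$, the \emph{signal} $\phi_j\in\R^9$ consists of the total height $\sum_Ge_G(t,b_G)$ of level $j$ and of the numbers
\begin{equation}\label{eq:signal}
\chi_G(t)\,b_G,\qquad\chi_j(t)\,\lambda_G\,S'(a_G)
\end{equation}
for the living units $G=(j,k)$, ordered by $k\bmod4$. Unused entries are zero. The \emph{record} of a state consists of $t,\phi_0,\dots,\phi_{J-1}$ and the numbers $\chi_Gb_G$ of level $J$. It does not jump at ticks.

\begin{lemma}\label{lem:depth}
For sufficiently large $j_0$, the following statements hold, with constants independent of $J$ and of the chart.
\begin{enumerate}[label=\alph*)]
\item The initial record and the input determine all later records of a driven motion. The initial record also determines those of a frozen motion.
\item Along frozen motions, the signals are infinitely differentiable.
\item On each chart, all partial derivatives of $\phi_j$ are moderate. The signals depend on the position $b$ of the active unit of level $J$ only through $\delta_JS(b)$, and their derivatives remain moderate if this quantity is taken as a variable.
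\item Let $h^j$ be the total height of the levels $0,\dots,j$. On each chart, $|\partial_th^j|\le4$ for $j<J$. Along driven motions, $\dot h^J$ differs from \eqref{eq:driven} by at most $1/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) If the initial time is a tick, use the state after the tick. The record gives all positions except that of a unit born at this instant. Equation \eqref{eq:balance} then gives the stored values, and the rule of birth gives the missing position.

Next, the address of $G$ is determined whenever $|a_G|<1$. If its level satisfies $j<J$ and $\chi_j(t)\ne0$, this follows from \eqref{eq:signal}. Otherwise $b_G=a_G$, so $a_P$ is interior to the cell and determines it. If this cell lies in $[-1,1]$, then $|a_P|<1$, and the claim follows by induction on the level.

Call $G$ \emph{open} if $|a_G|<1$, or if $G$ has an open successor whose cell lies in $[-1,1]$. Call it \emph{closed} otherwise. By the above, the record determines the open units and their addresses.

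A closed unit stays closed, and its $a_G$ and $b_G$ stay in the same one of the intervals $[1,2]$ and $[-2,-1]$. This is shown from fine to coarse levels, say for $a_G\ge1$. A closed successor keeps $a_G$ constant. An open successor has its cell in $[1,2]$. A new successor is closed if $a_G$ is an endpoint of a cell, and has its cell in $[1,2]$ otherwise. Finally, \eqref{eq:oneway} covers the position, the updates at ticks, and the driven unit.

Thus the cell of a closed unit has no influence: its link keeps $a_P$ constant, and its second entry in \eqref{eq:signal} is zero. A unit born later is either closed, or its cell is unique and its address involves only open units. This proves a).

b) It is shown from fine to coarse levels that $b_G$ is smooth, and that $a_G$ is smooth away from the ticks of levels $j$ and $j+1$, where $j$ is the level of $G$. At level $J$ both are constant. By \eqref{eq:crit}, each position is constant near the birth and death of its unit. The claim for $a_G$ then follows from \eqref{eq:link}, and the claim for $b_G$ away from these ticks follows from \eqref{eq:balance}.

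Near a tick of level $j$ or $j+1$, neither $G$ nor its drivers have successors, and the drivers' heights are constant. Hence $e_G(t,b_G)$ is constant on each side on which $G$ is active, and $b_G$ is constant on each side on which it rests. At a tick of level $j+1$ this gives smoothness. At a tick of level $j$, the function $e_G$ is locally independent of $t$, so $b_G$ is locally constant. The jumps of $a_G$ are removed by $\chi_j$.

c) By \eqref{eq:budget} and implicit differentiation, each position is a function of $t$ and at most four stored values, with moderate derivatives. So \eqref{eq:link} expresses each dependent stored value as a constant plus $\delta_j$ times such a function. Since $\delta_j$ decays doubly exponentially, the derivatives of order $k\ge1$ of these expressions are at most $\exp(Ck^C)$, uniformly in $j$. Fix $j_0$ such that their first derivatives are at most $10^{-6}$, and that $10\,\delta_j\max S'/\varepsilon_j\le10^{-6}$ for all $j\ge1$.

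Let $N_k$ be the maximum of $1$ and all derivatives of order $k$ of all stored values on a chart. Then $N_1\le2$. In the chain rule, the terms containing a derivative of order $k$ of a stored value sum to at most $N_k/2$. Therefore
\[
N_k\le\exp(Ck^C)\max\Big\{\prod_iN_{k_i}:\ 1\le k_i<k,\ \sum_ik_i\le k\Big\}.
\]
In each product $\sum_i(2k_i-1)\le2k-2$, so induction gives $\log N_k\le(2k-1)Ck^C$. One more application of the chain rule gives moderate bounds for the positions and signals.

The active unit of level $J$ is not a driver, so it influences the signals only through \eqref{eq:link}. If it is deleted and the stored value of its predecessor is taken as a parameter, the same estimates apply. This proves the second statement.

d) By the choice of $j_0$, the dependent stored values move at speed at most $2\cdot10^{-6}$ in frozen and driven motions; the driven position has speed at most $10/\varepsilon_J$. The Lipschitz constants in $b$ of all living heights sum to less than $200$. Sum \eqref{eq:balance} over the levels $0,\dots,j$. The right-hand side then has a derivative of modulus less than $1/100$. The left-hand side is $h^j$ plus the resting heights of level $j+1$, and \eqref{eq:budget} gives the first statement. For $j=J-1$, the left-hand side is $h^J$ minus the active height of level $J$, which gives the second.
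\end{proof}

\subsection{The jets form a set of finite dimension}

Put $\beta_1=\sqrt\beta$ and choose $1<\rho<1/\beta_1$. The \emph{jet} of a state of depth $J$ is the array $c_{j,k}=\partial_t^k\phi_j$ for $j<J$ and $k\ge0$, extended by zero for $j\ge J$. By Lemma~\ref{lem:depth}a) and b), it is a function of the record and does not jump at ticks. Use the Hilbert norm
\[
\|c\|^2=\sum_{j,k\ge0}w_{j,k}^2|c_{j,k}|^2,\qquad w_{j,k}=\delta_j\exp(-\rho^k).
\]
All jets lie in a compact set $\mathcal B$, defined by moderate bounds $|c_{j,k}|\le B_{j,k}$ and a bound $C\varepsilon_j$ on the height of level $j$. The coordinates with $j,k=O(\log\log(1/r))$ approximate $\mathcal B$ within $r$, so its thickness exponent is zero. Let $\mathcal Q$ be the compact set of all limits of pairs $(t,c)$ with $t\in[0,2]$ and depths tending to infinity.

A state of depth $J+1$ is \emph{truncated} by deleting level $J+1$ and setting $a_G\leftarrow b_G$ at level $J$. This gives a state of depth $J$ and preserves the positions and $\phi_0,\dots,\phi_{J-1}$. On a chart of depth $J+1$, the only parameter of the truncated state which depends on $t$ is the position of the active unit of level $J$. By Lemma~\ref{lem:depth}c) and the chain rule, truncation changes $c_{j,k}$, $j<J$, by at most $\delta_J\exp(C(1+J+k)^C)$. Level $J$ itself has weight at most $\delta_J$. Summing over successive truncations gives
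\begin{equation}\label{eq:trunc}
\|c-c^J\|\le C\delta_J^{1/2}
\end{equation}
for the jet $c$ of any deeper state and the jet $c^J$ of its truncation to depth $J$.

The number of charts of depth $J$ is at most $C\theta_J^{-1}\prod_{j\le J}(2/\delta_j)^4\le C\delta_J^{-9}$. Each has at most $31$ variables, and the jet is uniformly Lipschitz on it by Lemma~\ref{lem:depth}c). By \eqref{eq:trunc}, $\mathcal Q$ is covered by $C\delta_J^{-25}$ balls of radius $C\delta_J^{1/2}$. Since $\delta_J=\delta_{J-1}^2$, the upper box dimension of $\mathcal Q$ is at most $100$.

Let $(\Sigma c)_{j,k}=c_{j,k+1}$ be the shift. For $c,c'\in\mathcal B$,
\[
w_{j,k}|c_{j,k+1}-c'_{j,k+1}|\le\big(2B_{j,k+1}\delta_j\big)^{1-\beta_1}\exp\!\big(-(1-\rho\beta_1)\rho^k\big)\,\|c-c'\|^{\beta_1}.
\]
The coefficients are square summable, so $\Sigma$ is $\beta_1$-H\"older on $\mathcal B$. Along a driven motion of depth $J$, Lemma~\ref{lem:depth}c) gives
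\begin{equation}\label{eq:shift}
\|\dot c-\Sigma c\|\le C\delta_J^{1/2}\quad\text{almost everywhere.}
\end{equation}
By the Arzel\`a--Ascoli theorem, every point of $\mathcal Q$ with $t\le1$ is therefore the starting point of a solution of $\dot c=\Sigma c$ whose graph stays in $\mathcal Q$ until time $2$.

\subsection{Projection to a Euclidean space}

\begin{proof}[Proof of Lemma~\ref{lem:model}]
Apply (P1) to the set of jets occurring in $\mathcal Q$, with exponent $\beta_1$ and $d=\lfloor200/(1-\beta_1)\rfloor+1$. Define
\[
Q=\{(t,\Pi c):(t,c)\in\mathcal Q\},\qquad V(\Pi c)=\Pi\Sigma c,\qquad h(\Pi c)=\lim_{j\to\infty}h^j(c).
\]
Here $h^j$ is a finite sum of coordinates, and the limit is uniform on $\mathcal B$. The map $V$ is H\"older with exponent $\beta_1^2=\beta$, and $h$ is continuous. Extend both to bounded maps on $\R^d$, the first $\beta$-H\"older and the second uniformly continuous.

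a) Let $z=\Pi c$ be a solution with graph in $Q$, and fix a time $t$. Let $c^\circ$ solve $\dot c^\circ=\Sigma c^\circ$ in $\mathcal Q$ with $c^\circ(t)=c(t)$. Then $z$ and $\Pi c^\circ$ solve the same $\beta$-H\"older equation, so they differ by $O(\tau^{1/(1-\beta)})$ at time $t+\tau$. Consequently,
\[
\|c(t+\tau)-c^\circ(t+\tau)\|=O(\tau^{\beta_1/(1-\beta)})=o(\tau).
\]
Thus the continuous curve $c$ has the right derivative $\Sigma c$. By Lemma~\ref{lem:depth}d), every $h^j(c(t))$ is $4$-Lipschitz, and so is the limit.

b) Let $X$ be the set of records of depth $J$ with $t\in[0,2]$. It is a finite union of Lipschitz images of boxes of dimension at most $31$, so by (P1) it may be regarded as a compact subset of $\R^{63}$. Let $t_X$ be the time, and let $Z$ be the image of the jet under $\Pi$. The map $Z$ is continuous, because $X$ is a quotient of the compact union of the charts.

Let $\Phi$ be the record along a driven motion with constant input. It is well defined by Lemma~\ref{lem:depth}a). Since there are finitely many charts and cells, every sequence of such motions has a subsequence converging to such a motion. Hence $\Phi$ has a closed graph and is continuous.

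The record of depth $J$ of a truncated state consists of $t$ and finitely many coordinates of the jet of the deeper state. Reading these coordinates defines a continuous map $R:Q\to X$. By \eqref{eq:trunc}, $|Z(R(t,z))-z|\to0$ uniformly as $J\to\infty$.

By compactness of $\mathcal B$, the distance from the pairs $(t,c)$ of depth $J$ to $\mathcal Q$ tends to zero uniformly. By uniform continuity, the same holds for $V(\Pi c)-\Pi\Sigma c$ and for $h(\Pi c)-h^J$, with $h^J$ the total height of the state. Now \eqref{eq:shift} gives \eqref{eq:approx} for large $J$. The factor $\dot\sigma_G/r_J$ in \eqref{eq:driven} equals one outside a set whose measure tends to zero, so Lemma~\ref{lem:depth}d) gives \eqref{eq:steer}.

Finally, $Q$ contains a point with $t=0$. Translating it to the origin and subtracting a constant from $h$ completes the proof.
\end{proof}

\begin{thebibliography}{99}\small
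\bibitem{Aldana} R. Aldana-L\'opez, R. Seeber, H. Haimovich and D. G\'omez-Guti\'errez, Optimal robust exact first-order differentiators with Lipschitz continuous output, arXiv:2404.05863.
\bibitem{Assouad} P. Assouad, Plongements lipschitziens dans $\R^n$, \emph{Bull. Soc. Math. France} 111 (1983), 429--448.
\bibitem{Bernard} P. Bernard, L. Praly and V. Andrieu, Observers for a non-Lipschitz triangular form, arXiv:1711.09727.
\bibitem{Branicky} M. S. Branicky, Universal computation and other capabilities of hybrid and continuous dynamical systems, \emph{Theoret. Comput. Sci.} 138 (1995), 67--100.
\bibitem{Darouach} M. Darouach, M. Zasadzinski and S. J. Xu, Full-order observers for linear systems with unknown inputs, \emph{IEEE Trans. Automat. Control} 39 (1994), 606--609.
\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.
\bibitem{EFNT} A. Eden, C. Foias, B. Nicolaenko and R. Temam, \emph{Exponential Attractors for Dissipative Evolution Equations}, Wiley, 1994.
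\bibitem{Fridman} L. Fridman, A. Levant and J. Davila, Observation of linear systems with unknown inputs via high-order sliding-modes, \emph{Internat. J. Systems Sci.} 38 (2007), 773--791.
\bibitem{Gromov} M. Gromov, \emph{Partial Differential Relations}, Springer, 1986.
\bibitem{Hartman} P. Hartman, A differential equation with non-unique solutions, \emph{Amer. Math. Monthly} 70 (1963), 255--259.
\bibitem{Hautus} M. L. J. Hautus, Strong detectability and observers, \emph{Linear Algebra Appl.} 50 (1983), 353--368.
\bibitem{HK} B. R. Hunt and V. Yu. Kaloshin, Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces, \emph{Nonlinearity} 12 (1999), 1263--1275.
\bibitem{HW} W. Hurewicz and H. Wallman, \emph{Dimension Theory}, Princeton University Press, 1941.
\bibitem{Khalil} H. K. Khalil and L. Praly, High-gain observers in nonlinear feedback control, \emph{Internat. J. Robust Nonlinear Control} 24 (2014), 993--1015.
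\bibitem{Krener} A. J. Krener, A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems, \emph{SIAM J. Control} 12 (1974), 43--52.
\bibitem{Levant98} A. Levant, Robust exact differentiation via sliding mode technique, \emph{Automatica} 34 (1998), 379--384.
\bibitem{Levant03} A. Levant, Higher-order sliding modes, differentiation and output-feedback control, \emph{Internat. J. Control} 76 (2003), 924--941.
\bibitem{Moreno} J. A. Moreno, Arbitrary order fixed-time differentiators, arXiv:2011.02012.
\bibitem{NTSR} H. Niederwieser, M. Tranninger, R. Seeber and M. Reichhartinger, Higher-order sliding mode observer design for linear time-invariant multivariable systems based on a new observer normal form, arXiv:2107.12846.
\bibitem{Perruquetti} W. Perruquetti, T. Floquet and E. Moulay, Finite-time observers: application to secure communication, \emph{IEEE Trans. Automat. Control} 53 (2008), 356--360.
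\bibitem{SH23} R. Seeber and H. Haimovich, Optimal robust exact differentiation via linear adaptive techniques, arXiv:2111.12638.
\bibitem{SH26} R. Seeber and H. Haimovich, Deterministically optimal robust exact differentiators of arbitrary order, arXiv:2609.15564.
\end{thebibliography}

\end{document}
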